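# Separating convex sets from zero using BFGS updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo and Lewis proposed separating a compact convex set from zero by repeating the BFGS update with no line search. They proved that, for a line segment with condition measure $\gamma$, the method stops within $\gamma^{-2}$ iterations. We show that the true worst case for segments is $2\log_2(1/\gamma)+O(1)$. We extend termination, in every dimension, to all compact convex sets in a slab $1\le d^Tg\le\tau<2$. For ellipsoids and other round sets in such a slab, the number of updates is polynomial in the dimension and in the logarithm of the condition number. Some hypothesis is necessary: on a planar convex set not containing zero, the method can run forever from an open set of initial data. We also prove the Guo–Lewis conjecture on the unit ball.

## 1 Introduction

We study the problem of separating a compact convex set $C\subset\mathbf R^n$ from zero. Equivalently, we seek a descent direction at zero for the support function of $C$. This is the local problem that any method faces at a nonsmooth point of a convex function.

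The BFGS method often works well on nonsmooth functions [7]. To distinguish the contribution of the matrix update from that of the line search, Guo and Lewis [5] freeze the iterate at zero and repeat the update until the trial step gives descent. They ask which conditions guarantee termination when $0\notin C$, and which make the steps vanish when $0\in C$. For a segment $[u,v]$ not containing zero they prove termination within $\gamma^{-2}$ iterations, where

$$
\gamma=\frac{\sqrt{\|u\|^2\|v\|^2-(u^Tv)^2}}{\|u-v\|^2}. \tag{1.1}
$$

For the unit ball they conjecture that the steps converge to zero.

More is known when a line search is present. Guo and Lewis [6] treat the Euclidean norm, and Xie and Wächter [11] a class of piecewise linear functions. Closest to our work is a recent paper of Xie [10]. He proves convergence for several classes of convex functions, including all norms, and constructs a polyhedral function on which BFGS converges to a nonminimizer. His convergence proofs use the Armijo condition to make the predicted decreases vanish. That condition fails at every update of the frozen iteration, for which we know of no termination theorem on nonsmooth functions beyond the one for segments.

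We improve that theorem in both rate and scope.

- Segments need at most $2\log_2(1/\gamma)$ updates, and this is sharp up to an additive constant (Theorem 3.2).
- The method terminates, with an explicit bound, on every compact convex set in a slab $1\le d^Tg\le\tau<2$ (Theorem 4.3). This includes every set whose affine hull misses zero.
- On round sets in such a slab it makes $O(n^2\log^2(2+\chi))$ updates, where the condition number $\chi$ generalizes $\gamma^{-2}$ (Theorem 5.4). A similar bound holds for every solid ellipsoid whose enlargement by the factor $4/3$ misses zero (Corollary 5.5).
- The condition $0\notin C$ alone does not ensure termination, even for almost all initial data (Theorem 6.3).

Section 7 proves the unit ball conjecture.

We use several earlier ideas. Comparing the trace and determinant of the Hessian approximation $B$ goes back to Powell [9]; see also [1]. Xie [10] tracks a single quantity $x^TBx$, shifts $x$ along the step, and identifies the role of the affine hull of the gradients. He also studies the coefficients of the polynomial $\det(I+\lambda B^{-1})$, which appears in Section 7. Periodic orbits underlie earlier BFGS examples [2, 4, 10]. Our main new tool is Lemma 5.3, which limits how long the determinant can stagnate.

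The ellipsoid method and purpose-built rescaling algorithms [3] have logarithmic guarantees without our geometric hypotheses. Our subject is what the unmodified BFGS update achieves.

## 2 BFGS updating as a separation method

Let $\mathbf S^n_{++}$ denote the positive-definite symmetric matrices. We recall the procedure from [5].

**Algorithm 2.1 (BFGS separation).** Choose $g_0\in C$ and $H_0\in\mathbf S^n_{++}$. For $k=0,1,2,\ldots$:

1. If $g_k=0$, stop. Otherwise set $s_k=-H_kg_k$.
2. Find a maximizer $g_{k+1}$ of $\langle s_k,\cdot\rangle$ over $C$.
3. If $s_k^Tg_{k+1}<0$, stop: $s_k$ separates $C$ from zero.
4. Set $y_k=g_{k+1}-g_k$ and update
$$
H_{k+1}=\Big(I-\frac{s_ky_k^T}{s_k^Ty_k}\Big)H_k\Big(I-\frac{y_ks_k^T}{s_k^Ty_k}\Big)+\frac{s_ks_k^T}{s_k^Ty_k}.
$$

The Cholesky versions in [5] are the same iteration in different variables. We also consider a *relaxed* algorithm, which needs only a separation oracle. It stops if $s_k$ separates, and otherwise accepts any $g_{k+1}\in C$ with $s_k^Tg_{k+1}\ge0$.

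We write $N\le\infty$ for the number of updates performed. For $k<N$, define

$$
a_k=-s_k^Tg_k>0,\qquad b_k=s_k^Tg_{k+1}\ge0,\qquad c_k=s_k^Ty_k=a_k+b_k,\qquad \phi_k=b_k/c_k .
$$

Put $B_k=H_k^{-1}$ and $M_k=B_k-g_kg_k^T/a_k$. The matrix $M_k$ is positive semidefinite, by Cauchy–Schwarz, and $M_ks_k=0$. The standard BFGS identities [8, Chapter 6] read

$$
H_{k+1}y_k=s_k,\qquad B_{k+1}=M_k+\frac{y_ky_k^T}{c_k},\qquad \frac{\det H_{k+1}}{\det H_k}=\frac{a_k}{c_k}=1-\phi_k. \tag{2.1}
$$

The first of them implies

$$
s_{k+1}^Ty_k=-b_k. \tag{2.2}
$$

Both algorithms are invariant under $(C,g,H)\mapsto(TC,Tg,T^{-T}HT^{-1})$ for invertible $T$. In Sections 3–5 we therefore assume $H_0=I$.

## 3 Line segments

We start with $C=[u,v]$ and $g_0=u$, assuming $0\notin C$. If $u$ and $v$ are linearly dependent, the method stops at once, so suppose they are independent. The updates act only on their span, and we may take $n=2$. The points $g_k$ alternate between the endpoints until termination.

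At iteration $k$, let $y$ be the vector from $g_k$ to the other endpoint, and define

$$
z_k=\frac{s_k^Ty}{y^TH_ky},\qquad \gamma_k=\frac{\sqrt{\det H_k}\;|\det[u\ v]|}{y^TH_ky}.
$$

Then $\gamma_0$ is the measure $\gamma$ in (1.1).

**Lemma 3.1.** *Iteration $k$ performs an update if and only if $\gamma_k^2\le z_k(1-z_k)$. In that case*

$$
z_{k+1}=1-z_k-\frac{\gamma_k^2}{z_k},\qquad \gamma_{k+1}^2=\frac{\gamma_k^2}{z_k}\Big(1+\frac{\gamma_k^2}{z_k^2}\Big).
$$

**Proof.** Put $w=y^TH_ky$. The Gram determinant of $g_k$ and $y$ in the metric $H_k$ gives $a_k=w(z_k^2+\gamma_k^2)$. At the other endpoint, $\langle s_k,\cdot\rangle$ therefore has the value $w(z_k-z_k^2-\gamma_k^2)$. This proves the first claim.

After an update, (2.1) and (2.2) give $y^TH_{k+1}y=c_k=wz_k$ and $z_{k+1}=b_k/c_k$. They also give $\gamma_{k+1}^2=\gamma_k^2a_k/(c_kz_k^2)$. Substitution completes the proof. $\square$

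In particular, there is no update when $\gamma>1/2$.

**Theorem 3.2.** *If $0<\gamma\le1/2$, then $N\le2\log_2(1/\gamma)$. If in addition $\|u\|=\|v\|$, then $N>2\log_2(1/\gamma)-7$.*

**Proof.** At each update we have $0<z_k<1$, $\gamma_k\le1/2$, $\gamma_{k+1}^2\ge\gamma_k^2/z_k$ and $z_{k+1}\le1-z_k$. Two consecutive updates thus give

$$
\gamma_{k+2}^2\ge\frac{\gamma_k^2}{z_k(1-z_k)}\ge4\gamma_k^2 .
$$

Hence $N$ is finite. If $N\ge1$, then $1/2\ge\gamma_{N-1}\ge2^{N/2-1}\gamma$, which is the upper bound.

If $\|u\|=\|v\|$, then $z_0=1/2$. Suppose that $\gamma_k^2\le1/40$ and $|z_k-\frac12|\le4\gamma_k^2$. Then $0.4\le z_k\le0.6$, so an update occurs and $\gamma_k^2\le0.6\,\gamma_{k+1}^2$. Moreover,

$$
|z_{k+1}-\tfrac12|\le6.5\,\gamma_k^2\le4\gamma_{k+1}^2,\qquad
\frac{\gamma_{k+1}^2}{\gamma_k^2}\le2\,\frac{1+6.25\gamma_k^2}{1-8\gamma_k^2}\le2e^{17\gamma_k^2}.
$$

By induction, updates continue until the first index $K$ with $\gamma_K^2>1/40$. A geometric series gives $\sum_{k<K}\gamma_k^2\le1/16$. Therefore

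$$
\tfrac1{40}<2^Ke^{17/16}\gamma^2<3\cdot2^K\gamma^2,
$$

and $N\ge K>2\log_2(1/\gamma)-7$. $\square$

## 4 Slabs and finite termination

Now let $C$ be any compact convex set not containing zero, with diameter $D>0$. The following definition collects the estimates that our bounds require.

**Definition 4.1.** A vector $d$ and a number $\chi$ *control* a run if

$$
D^2\sum_{k<N}\frac1{a_k}\le\chi,
$$

and if $D^2d^TB_kd\le\chi$ and $d^Tg_{k+1}\ge1$ for all $k<N$.

**Lemma 4.2.** *Suppose $(d,\chi)$ controls a run of the relaxed algorithm, and put $\Gamma=(1+\chi/n)^n$. Then*

$$
N\le\chi\Gamma,\qquad \sum_{k<N}\phi_k\le\ln\Gamma,\qquad g_{k+1}^TH_kg_{k+1}\le\Gamma D^2\quad(k<N).
$$

**Proof.** Let $G=I+\sum_{k<N}y_ky_k^T/c_k$. Since $c_k\ge a_k$, the trace of $G$ is at most $n+\chi$, and so $\det G\le\Gamma$. By (2.1), every $B_k$ satisfies $B_k\preceq G$ and

$$
\det B_k=\prod_{j<k}(1-\phi_j)^{-1}\ge\exp\sum_{j<k}\phi_j\ge1 .
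$$

The bound on $\sum\phi_k$ follows.

The eigenvalues of $G^{-1/2}B_kG^{-1/2}$ lie in $(0,1]$ and have product at least $1/\Gamma$. Each is therefore at least $1/\Gamma$, whence $B_k\succeq G/\Gamma\succeq I/\Gamma$. Consequently

$$
a_k+2b_k+g_{k+1}^TH_kg_{k+1}=y_k^TH_ky_k\le\Gamma D^2 .
$$

This proves the last claim. It also shows $D^2/a_k\ge1/\Gamma$, and summing gives $N\le\chi\Gamma$. $\square$

To find a controlling pair, fix $d$ and write $t_k=d^Tg_k$. Equation (2.1) yields

$$
d^TB_{k+1}d=d^TB_kd-\frac1{a_k}\Big(t_k^2-\frac{a_k}{c_k}(t_{k+1}-t_k)^2\Big). \tag{4.1}
$$

This is the fixed-vector form of the energy identity in [10, Lemma 2].

**Theorem 4.3.** *Suppose that $1\le d^Tg\le\tau<2$ for all $g\in C$, and let*

$$
\chi=\frac{D^2\|d\|^2}{\tau(2-\tau)} .
$$

*Then $(d,\chi)$ controls every run of Algorithm 2.1 or of its relaxation. Every such run finds a separating hyperplane, and*

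$$
N\le\chi(1+\chi/n)^n\le\chi e^{\chi}.
$$

**Proof.** The bracket in (4.1) is at least $1-(\tau-1)^2=\tau(2-\tau)$. Hence the positive numbers $d^TB_kd$ decrease from $\|d\|^2$, and $\tau(2-\tau)\sum_{k<N}1/a_k\le\|d\|^2$. Since $\tau(2-\tau)\le1$, the pair controls the run. Now apply Lemma 4.2. $\square$

Suppose the affine hull of $C$ misses zero, and let $p$ be its point nearest to zero. Then we can take $d=p/\|p\|^2$ and $\tau=1$, so that $\chi=D^2/\|p\|^2$. For a segment this is exactly $\gamma^{-2}$. In particular, the method terminates on the convex hull of any linearly independent family of vectors.

## 5 Round sets and ellipsoids

The preceding argument never uses the maximality of $g_{k+1}$. We now use it to obtain a polylogarithmic bound.

**Definition 5.1.** Let $\rho\ge1$. The set $C$ is *$\rho$-round* if some norm $|\cdot|$ on the span of $C-C$ has the following property. Whenever $\langle s,\cdot\rangle$ is nonconstant on $C$ and is maximized at $\bar g$, there exists $\omega>0$ such that

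$$
\omega|g-\bar g|^2\le s^T(\bar g-g)\le\rho\,\omega|g-\bar g|^2
$$

for all $g$ in the relative boundary of $C$.

Ellipsoids of every dimension, including segments, are $1$-round. Indeed, write $C=\{p+Au:\|u\|\le1\}$ with $A$ injective, and set $|Au|=\|u\|$. On the relative boundary we then have $s^T(\bar g-g)=\frac12\|A^Ts\|\,|g-\bar g|^2$. More generally, a convex body with an inner tangent ball of radius $r$ and an enclosing tangent ball of radius $R$ at every boundary point is $(R/r)$-round.

For the next two lemmas, consider Algorithm 2.1 on a $\rho$-round set, and put

$$
\theta=\frac1{9\rho^2},\qquad \epsilon=\frac{\theta^2}6=\frac1{486\rho^4}.
$$

For $k<N$, define the affine function

$$
q_k(g)=\frac{s_k^T(g_{k+1}-g)}{c_k}=\phi_k-\frac{s_k^Tg}{c_k}.
$$

It is nonnegative on $C$, with $q_k(g_k)=1$ and $q_k(g_{k+1})=0$. In particular, $g_{k+1}$ lies in the relative boundary. The secant equation prevents two successive functions $q_k$ from being small at the same point.

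**Lemma 5.2.** *If $1\le k$ and $k+1<N$, then $\max\{q_k(g),q_{k+1}(g)\}\ge\theta$ for every $g$ in the relative boundary of $C$.*

**Proof.** For $1\le j<N$, apply roundness to $s_j$, using the upper bound at $g_j$ and the lower bound at $g$. This gives

$$
|g-g_{j+1}|\le\sqrt{\rho\,q_j(g)}\;|y_j|. \tag{5.1}
$$

By (2.2), we have $q_{k+1}(g_k)=1-b_k/c_{k+1}\le1$. Hence $|g_k-g_{k+2}|\le\sqrt\rho\,|y_{k+1}|$, and the triangle inequality gives $|y_k|\le2\sqrt\rho\,|y_{k+1}|$. Using (5.1) twice more,

$$
|y_{k+1}|\le|g-g_{k+1}|+|g-g_{k+2}|\le\rho\Big(2\sqrt{q_k(g)}+\sqrt{q_{k+1}(g)}\Big)|y_{k+1}|.
$$

Since $y_{k+1}\ne0$, the claim follows. $\square$

Updates with small $\phi_k$ barely change the determinant. We next show that there cannot be many of them in a row.

**Lemma 5.3.** *Suppose $(d,\chi)$ controls the run, and let $L=\epsilon^{-1}n\ln(1+\chi/n)$. Any block of consecutive indices $1\le k<N$ with $\phi_k\le\epsilon$ has length at most $1+2L$. Consequently $N\le2(1+L)^2$.*

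**Proof.** Let the block be $i\le k<i+r$. Starting from $x_i=d$, define

$$
\xi_k=x_k^Tg_{k+1},\qquad x_{k+1}=x_k-\frac{\xi_k}{c_k}s_k .
$$

We show that the numbers $\xi_k$ are bounded and yet grow geometrically.

Since $M_ks_k=0$ and $y_k^Tx_{k+1}=-g_k^Tx_k$, equation (2.1) gives

$$
x_{k+1}^TB_{k+1}x_{k+1}=x_k^TM_kx_k+\frac{(g_k^Tx_k)^2}{c_k}\le x_k^TB_kx_k .
$$

Thus $x_k^TB_kx_k\le\chi/D^2$. By Cauchy–Schwarz, Lemma 4.2 and the inequality $\chi\le\Gamma$,

$$
\xi_k^2\le(x_k^TB_kx_k)(g_{k+1}^TH_kg_{k+1})\le\chi\Gamma\le\Gamma^2. \tag{5.2}
$$

Next put $S_k=\sum_{j=i}^{k-1}\xi_j$. We claim that throughout the block

$$
\xi_k\ge1+\epsilon S_k,\qquad\text{and}\qquad \xi_k\ge\tfrac\theta2\,\xi_{k-1}\ \text{ if }k>i. \tag{5.3}
$$

For $k=i$ this is the inequality $d^Tg_{i+1}\ge1$. Let $k>i$, and assume (5.3) at all earlier indices of the block. Expanding $x_k$ gives

$$
\xi_k=d^Tg_{k+1}+\sum_{j=i}^{k-1}\xi_j\big(q_j(g_{k+1})-\phi_j\big).
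$$

Call an index $j\in\{i,\ldots,k-1\}$ *good* if $q_j(g_{k+1})\ge\theta$, and let $T$ be the sum of $\xi_j$ over the good indices. Because $q_k(g_{k+1})=0$, Lemma 5.2 shows that $k-1$ is good. The same lemma shows that every index $j$ that is not good is followed by a good one, and $\xi_j\le(2/\theta)\xi_{j+1}$ by induction. Therefore $S_k\le(1+2/\theta)T\le3T/\theta$, and

$$
\xi_k\ge1+\theta T-\epsilon S_k\ge1+\tfrac\theta2T .
$$

Since $T\ge\theta S_k/3$ and $T\ge\xi_{k-1}$, both parts of (5.3) follow.

The first part of (5.3) implies $\xi_k\ge(1+\epsilon)^{k-i}$. Comparing with (5.2), we obtain $(r-1)\ln(1+\epsilon)\le\ln\Gamma=\epsilon L$. Hence $r\le1+2L$.

Finally, mark the index $0$ and every index with $\phi_k>\epsilon$. Lemma 4.2 allows at most $1+L$ marked indices. Each is followed by at most $1+2L$ consecutive unmarked ones, so $N\le(1+L)(2+2L)$. $\square$

Combining this lemma with Theorem 4.3 gives our main complexity result.

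**Theorem 5.4.** *Let $C\subset\mathbf R^n$ be $\rho$-round, and suppose that $1\le d^Tg\le\tau<2$ on $C$. From any $g_0\in C$, Algorithm 2.1 finds a separating hyperplane after at most*

$$
2\Big(1+486\,\rho^4\,n\ln\big(1+\tfrac\chi n\big)\Big)^2
$$

*updates, where $\chi=D^2\|d\|^2/(\tau(2-\tau))$.*

For solid ellipsoids, the factor $a_k/c_k$ in (4.1) lets us weaken the slab hypothesis.

**Corollary 5.5.** *Let $C=\{A(z+u):\|u\|\le1\}$, where $A$ is invertible with condition number $\kappa=\|A\|\|A^{-1}\|$, and $\|z\|\ge4/3$. Then the bound in Theorem 5.4 holds with $\rho=1$ and $\chi=30000\,\kappa^2$. In particular, $N=O(n^2\log^2(2\kappa))$.*

**Proof.** Take $d=A^{-T}z/(\|z\|^2-1)$. Write $g_k=A(z+u_k)$ and $w_k=1+z^Tu_k$, so that

$$
t_k=1+\frac{w_k}{\|z\|^2-1}.
$$

At an update we have $u_{k+1}=A^Ts_k/\sigma$, where $\sigma=\|A^Ts_k\|$. Thus $b_k=\sigma w_{k+1}$ and $c_k=\sigma(1-u_{k+1}^Tu_k)\le2\sigma$. It follows that

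$$
0\le w_{k+1}\le2,\qquad \frac{a_k}{c_k}\le1-\frac{w_{k+1}}2,\qquad 1\le t_{k+1}\le1+\frac97w_{k+1}\le\frac{25}7 .
$$

Let $1\le k<N$. If $t_{k+1}\ge t_k$, then

$$
\frac{a_k}{c_k}(t_{k+1}-t_k)^2\le\frac{81}{49}\max_{0\le w\le2}w^2\Big(1-\frac w2\Big)=\frac{48}{49}\le\frac{48}{49}t_k^2 .
$$

Otherwise $0<t_k-t_{k+1}\le\frac{18}{25}t_k$. In both cases the bracket in (4.1) is at least $1/49$.

For the first update, we have $t_0\ge\|z\|/(\|z\|+1)\ge1/2$, so $1/a_0=\|g_0\|^{-2}\le4\|d\|^2$. Also $|t_1-t_0|\le2\|z\|/(\|z\|^2-1)\le24/7$. Equation (4.1) now gives $d^TB_1d\le49\|d\|^2$. Hence

$$
d^TB_kd\le49\|d\|^2\quad(k<N),\qquad \sum_{k<N}\frac1{a_k}\le(4+49^2)\|d\|^2 .
$$

Since $D\|d\|\le\frac{24}7\kappa$, the pair $(d,30000\kappa^2)$ controls the run. Lemma 5.3 applies. $\square$

## 6 Cycling in the plane

We next show that Theorem 4.3 cannot be extended to all compact convex sets that miss zero. Let $e_1,e_2$ be the coordinate vectors in $\mathbf R^2$, and let $J$ be the reflection exchanging them. Start from

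$$
g_0=e_1,\qquad H_0=H(m,\Delta):=\begin{bmatrix}1&-m\\-m&m^2+\Delta\end{bmatrix},\qquad \Delta>0,
$$

so that $s_0=(-1,m)$ and $a_0=1$. Perform two updates, using $g_1=v=(\alpha,\beta)$ with $\alpha,\beta>0$, and then $g_2=e_2$.

In the plane, the Gram determinant of $g_{k+1}$ and $y_k$ in the metric $H_{k+1}$ gives

$$
a_{k+1}c_k-b_k^2=\det H_{k+1}\cdot\det[g_k\ g_{k+1}]^2 .
$$

Equation (2.2) gives $s_{k+1}^Tg_k=b_k-a_{k+1}$. Abbreviating $p=b_0$, $R=a_1$ and $b=b_1$, we deduce that $s_1=(p-R,b)$ and

$$
\begin{aligned}
p&=m\beta-\alpha, & R&=\frac{p^2}{1+p}+\frac{\Delta\beta^2}{(1+p)^2},\\
b&=\frac{(\alpha-1)R-\alpha p}{\beta},\qquad & a_2&=\frac{b^2}{R+b}+\frac{R\Delta\alpha^2}{(1+p)(R+b)^2}.
\end{aligned}\tag{6.1}
$$

Furthermore $H_2=a_2\,JH(m_+,\Delta_+)J$, where

$$
m_+=\frac{\beta-1+b/a_2}{\alpha},\qquad \Delta_+=\frac{\Delta R}{(1+p)(R+b)a_2^2}. \tag{6.2}
$$

The iteration commutes with $J$ and with positive scaling of $H$. A fixed point of the *return map* $(m,\Delta)\mapsto(m_+,\Delta_+)$ with $p,b\ge0$ therefore yields an infinite relaxed run through $e_1,v,e_2,Jv,e_1,\ldots$

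**Lemma 6.1.** *Let $p>0$, $q\ge0$ and $\lambda=\sqrt{(1+p)(1+q)}$. Suppose that $\alpha,\beta>0$ and $R>p^2/(1+p)$ satisfy*

$$
\begin{gathered}
R(\alpha-1-q\beta)=\alpha p,\qquad \alpha(\alpha+p)=\beta(\beta-1+\lambda qR),\\
\frac{q^2R}{1+q}+\frac{\alpha^2(1+p-p^2/R)}{\beta^2(1+q)^2}=\frac1\lambda .
\end{gathered}\tag{6.3}
$$

*Then $m=(\alpha+p)/\beta$ and $\Delta=(1+p)\big((1+p)R-p^2\big)/\beta^2$ form a fixed point of the return map, with $b=qR$ and $a_2=1/\lambda$.*

**Proof.** These values of $m$ and $\Delta$ reproduce $p$ and $R$ in (6.1). The first equation of (6.3) says that $b=qR$. The third then says that $a_2=1/\lambda$, so $\Delta_+=\Delta$. The second gives $m_+=m$. $\square$

As a first consequence, the constant $2$ in Theorem 4.3 is optimal for the relaxed algorithm.

**Proposition 6.2.** *For every $\tau>2$, the relaxed algorithm has an infinite run on some polygon in the slab $1\le(e_1+e_2)^Tg\le\tau$.*

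**Proof.** Set $p=q$ and $R=b/q$. The system (6.3) becomes

$$
\begin{gathered}
\alpha-1-q\beta=\alpha q^2/b,\qquad \alpha(\alpha+q)=\beta\big(\beta-1+(1+q)b\big),\\
q(1+q)b+\frac{\alpha^2}{\beta^2}\Big(1+q-\frac{q^3}b\Big)=1+q .
\end{gathered}
$$

At $q=0$ it reads $\alpha=1$, $\alpha^2=\beta(\beta-1+b)$, $\alpha^2/\beta^2=1$. The solution $(\alpha,\beta,b)=(1,1,1)$ has a nonsingular Jacobian. The implicit function theorem gives solutions for small $q>0$, with $R\to\infty$ and $\alpha+\beta\to2$ as $q\downarrow0$. Apply Lemma 6.1 and take $C=\operatorname{conv}\{e_1,v,e_2,Jv\}$. $\square$

A different solution of (6.3) is compatible with exact maximization. Rounding two vertices of the polygon then makes the cycle attracting.

**Theorem 6.3.** *There is a compact convex set $C\subset\mathbf R^2$ in the slab $1\le(e_1+e_2)^Tg\le5$ with the following property. For all $(g_0,H_0)$ in a nonempty relatively open subset of $C\times\mathbf S^2_{++}$, Algorithm 2.1 never terminates. Along these runs every maximizer is unique, every $b_k$ is positive, and $s_k\to0$.*

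**Proof.** *The cycle.* Fix $p=5/4$. At $q=0$, the first equation of (6.3) gives $R=\alpha p/(\alpha-1)$, and the other two reduce to

$$
\alpha(\alpha+\tfrac54)=\beta(\beta-1),\qquad \alpha(\alpha+\tfrac54)=\tfrac23\beta^2 .
$$

We use the solution

$$
\beta=3,\qquad \alpha=\frac{\sqrt{409}-5}8\approx1.90297,\qquad R\approx2.63432,\qquad m=\frac2\alpha\approx1.05099. \tag{6.4}
$$

Its Jacobian is nonsingular: the common left side has nonzero derivative, while the right sides have the distinct derivatives $5$ and $4$. So (6.3) has a nearby solution for each small $q\ge0$. Denote its vertex by $(\bar\alpha,\bar\beta)$ and its fixed point by $(\bar m,\bar\Delta)$.

*The set.* For small $\delta>0$, consider the parabolic arc $V$ of points

$$
v(\mu)=\Big(\bar\alpha+\tfrac12(\mu^2-\bar m^2),\ \bar\beta+\mu-\bar m\Big),\qquad|\mu-\bar m|\le\delta .
$$

Let $C=\operatorname{conv}(\{e_1,e_2\}\cup V\cup JV)$. This set is invariant under $J$, and it lies in the stated slab when $q$ and $\delta$ are small. For $|m-\bar m|<\delta$, the unique maximizer of $\langle(-1,m),\cdot\rangle$ over $V$ is $v(m)$.

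At the solution (6.4), the inner products of $s_0$ with $e_1,v,e_2,Jv$ are $-1,\ 5/4,\ m,\ -1$. The vector $s_1=(5/4-R,0)$ has inner product zero with $e_2$ and negative inner product with the other three points. Both maxima are strict.

Now take $q$ and $\delta$ small and positive, and $(m,\Delta)$ close enough to $(\bar m,\bar\Delta)$. By continuity, the first two maximizers over $C$ are unique and equal $v(m)$ and $e_2$. Both maximum values are positive, since at the fixed point they are $5/4$ and $qR$. The algorithm therefore follows (6.1) and (6.2) with $(\alpha,\beta)=v(m)$.

*Stability.* These formulas define a smooth map whose derivative at the fixed point depends continuously on $q$. We compute that derivative at $q=0$, in the coordinates $m$ and $\ell=\ln\Delta$. There we have $b=0$, $a_2=2/3$, $d\beta=dm$, $d\alpha=m\,dm$ and $dp=3\,dm$. Differentiation gives

$$
\begin{aligned}
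dR&=\tfrac{65}{27}\,dm+\big(R-\tfrac{25}{36}\big)(d\ell-2\,dm),\\
3\,db&=(\alpha-1)\,dR+\big((R-\tfrac54)m-3\alpha\big)\,dm,\\
\alpha\,dm_+&=(1-m^2)\,dm+\tfrac32\,db,\\
d\ell_+&=\frac{2\,dR+3\,db}R-d\ell+\Big(\frac43-\frac{4m}\alpha\Big)dm .
\end{aligned}
$$

Substituting (6.4), we find $dR\approx-1.47235\,dm+1.93988\,d\ell$ and $db\approx-1.86116\,dm+0.58388\,d\ell$. The derivative of the return map is

$$
\begin{bmatrix}-1.522&0.460\\-4.113&1.138\end{bmatrix},
$$

with an error below $10^{-3}$ in each entry. Its trace lies in $(-0.39,-0.38)$ and its determinant in $(0.15,0.17)$. The absolute values of these two numbers sum to less than one, so both eigenvalues lie in the open unit disk.

For small $q>0$, the fixed point consequently has arbitrarily small neighborhoods that the return map contracts into themselves. A run entering a small enough such neighborhood continues forever. Since $a_2$ is close to $2/3$ there, we also have $H_k\to0$, and so $s_k\to0$.

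Finally, let $(g_0,H_0)\in C\times\mathbf S^2_{++}$ be any pair close to $(e_1,H(\bar m,\bar\Delta))$. The first two updates depend continuously on this pair and end with $g_2=e_2$. After reflection and scaling, $H_2$ lies in the invariant neighborhood. $\square$

A linear change of variables places $H_0=I$ among these initial matrices. The example also shows that vanishing trial steps do not certify that $0\in C$.

## 7 The unit ball

We end with a set that contains zero. When $C$ is the unit ball and $g_0$ is a unit vector, Algorithm 2.1 runs forever with $g_{k+1}=s_k/\|s_k\|$. Guo and Lewis [5] show that each update at least halves $\det H_k$ and does not increase its largest eigenvalue. Their conjecture that $s_k\to0$ follows from the next inequality.

**Lemma 7.1.** *For every $\lambda>0$ and every $k$,*

$$
\frac{\det(I+\lambda H_{k+1})}{\det(I+\lambda H_k)}\le\frac{1+\lambda\|s_k\|/2}{1+\lambda\|s_k\|}.
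$$

**Proof.** We drop the index $k$. Here $b=\|s\|$ and $a\le b$, so $c\ge2a$. In an orthonormal basis beginning with $s/\|s\|$, we can write

$$
g=(-a/b,\ w),\qquad y=(c/b,\ -w),\qquad M=\operatorname{diag}(0,M'),
$$

where $M'\succeq0$. Put $\nu=w^T(M'+\lambda I)^{-1}w\ge0$. The rank-one determinant formula gives

$$
\begin{aligned}
\det(B+\lambda I)&=\det(M+\lambda I)\Big(1+\frac a{\lambda b^2}+\frac\nu a\Big),\\
\det(B_++\lambda I)&=\det(M+\lambda I)\Big(1+\frac c{\lambda b^2}+\frac\nu c\Big).
\end{aligned}
$$

Since $\det B_+=(c/a)\det B$, the ratio in the lemma equals

$$
\frac{1+\lambda b^2(1/c+\nu/c^2)}{1+X},\qquad\text{where }X=\lambda b^2(1/a+\nu/a^2)\ge\lambda b .
$$

The numerator is at most $1+X/2$, and the function $(1+X/2)/(1+X)$ is decreasing. $\square$

**Theorem 7.2.** *For the unit ball, any unit vector $g_0$ and any $H_0\in\mathbf S^n_{++}$, we have*

$$
\sum_{k=0}^\infty\|s_k\|\le2\operatorname{trace}H_0 .
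$$

*In particular, $s_k\to0$. Moreover, for each $\eta>0$, the number of indices with $\|s_k\|\ge\eta$ is at most $n\log_{4/3}(1+\|H_0\|/\eta)$.*

**Proof.** Both sides of the inequality in Lemma 7.1 equal one at $\lambda=0$. Comparing their derivatives there gives

$$
\operatorname{trace}H_{k+1}\le\operatorname{trace}H_k-\tfrac12\|s_k\|,
$$

and we sum over $k$.

For the last claim, take $\lambda=1/\eta$. The numbers $\det(I+\lambda H_k)$ are at least one and never increase. The first is at most $(1+\|H_0\|/\eta)^n$, and each step with $\|s_k\|\ge\eta$ multiplies them by at most $3/4$. $\square$

The factor $2$ is attained in dimension one, where $\|s_k\|=2^{-k}H_0$.

## 8 Conclusion

BFGS updating with no line search separates zero from every compact convex set in a slab of ratio less than two. On round sets in such a slab, the number of updates is polynomial in the dimension and in the logarithm of the condition number. On segments we know its worst case up to an additive constant. Without a geometric hypothesis, the method can be trapped by a stable cycle.

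Three questions remain open.

- We have shown that the ratio two is optimal only for the relaxed algorithm. With exact maximization, our results place the critical ratio between two and five.
- We do not know whether polytopes in such a slab admit a polylogarithmic bound.
- Corollary 5.5 leaves out the ellipsoids with $1<\|z\|<4/3$.

## References

[1] R.H. Byrd and J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM J. Numer. Anal.*, 26:727–739, 1989.

[2] Y. Chen. Arbitrarily slow linear convergence of nonsmooth BFGS despite identical local variational data. arXiv:2612.20730, 2026.

[3] D. Dadush, L.A. Végh and G. Zambelli. Rescaling algorithms for linear conic feasibility. arXiv:1611.06427, 2016.

[4] Y.-H. Dai. Convergence properties of the BFGS algorithm. *SIAM J. Optim.*, 13:693–701, 2002.

[5] J. Guo and A.S. Lewis. Rescaling nonsmooth optimization using BFGS and Shor updates. arXiv:1802.06453, 2018.

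[6] J. Guo and A.S. Lewis. BFGS convergence to nonsmooth minimizers of convex functions. arXiv:1703.06690, 2017.

[7] A.S. Lewis and M.L. Overton. Nonsmooth optimization via quasi-Newton methods. *Math. Program.*, 141:135–163, 2013.

[8] J. Nocedal and S.J. Wright. *Numerical Optimization*. Springer, second edition, 2006.

[9] M.J.D. Powell. Some global convergence properties of a variable metric algorithm for minimization without exact line searches. In *Nonlinear Programming*, SIAM–AMS Proceedings 9, pages 53–72, 1976.

[10] Y. Xie. BFGS on convex nonsmooth functions: convergence and failure. arXiv:2611.39599, 2026.

[11] Y. Xie and A. Wächter. On the convergence of BFGS on a class of piecewise linear non-smooth functions. arXiv:1712.08571, 2017.
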